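\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{property}{Property}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bS}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Sym}{\mathrm{Sym}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Exact and Robust Tensor Estimation at Growing Rank from Nearly Linearly Many Entries via Squared Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
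\maketitle

\begin{abstract}
An order-$k$ tensor of side $n$ and multilinear rank $r$ has $O(nr+r^k)$ parameters, yet standard efficient methods need about $n^{k/2}$ uniformly sampled entries to complete it. We show that this barrier disappears under smoothed analysis, even when the rank is a small power of $n$. Start from any bounded Tucker representation and perturb its core and factors by Gaussians of size $\sigma$. For each fixed $k\ge3$, we complete the resulting tensor exactly, in polynomial time, from $n\cdot\poly(r,1/\sigma,\log n)$ uniformly sampled entries. If the entries are corrupted by a sufficiently small amount $\eps$, the maximum entrywise error is linear in $\eps$. The same holds for CP tensors with centered, correlated Gaussian factors, and for every tensor that meets three deterministic conditions. For CP tensors with independent standard Gaussian factors, $n^{1+o(1)}$ entries suffice up to rank $o(\log^{k-1}n)$. The main algorithm learns each latent vector up to sign from the squared observations, and then finds the signs by linear algebra over $\mathbb F_2$.
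\end{abstract}

\section{Introduction}

In tensor estimation one sees a few entries of a multiway array and must infer the others from low-rank structure. For an incoherent $n\times n$ matrix of rank $r$, efficient algorithms succeed with about $nr$ random entries. For tensors of order $k\ge3$, a nearly linear number of entries still determines the answer. However, spectral methods, sum of squares, local optimization and collaborative filtering all stop near $n^{k/2}$ entries.

Shah and Yu \cite{SY} observed that, for $k=3$, this is the density at which the graph behind their similarity computation becomes connected. They asked how that threshold relates to the conjectured computational lower bound. The underlying issue is whether $n^{k/2}$ is the price of completing a typical low-rank tensor, or only of special tensors and special kinds of noise.

We show that exact completion of typical tensors of low multilinear rank costs far less. The dependence on the rank is central to this claim. Methods that cluster the latent vectors in $\R^r$, or enumerate the sign patterns of $r$ components, pay a factor exponential in $r$, and so give nothing once $r\gg\log n$. Our sample size and running time are polynomial in $r$.

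\subsection{Related Literature}

Guarantees at about $n^{k/2}$ samples are known for alternating minimization \cite{JO,LM}, sum of squares \cite{BM,PS}, spectral methods \cite{MS,SZ}, gradient descent \cite{XY,CLPC} and collaborative filtering \cite{SY}. For instance, Xia and Yuan \cite{XY} exactly complete third-order tensors of multilinear rank $r$ from $\tilde O(r^{7/2}n^{3/2}+r^7n)$ entries. Barak and Moitra \cite{BM} tie the noisy problem to the refutation of random XOR formulas. Potechin and Steurer \cite{PS} conjecture that their bound for exact completion is optimal among efficient algorithms, up to logarithms.

Without a limit on running time, nearly linearly many entries suffice \cite{GPY,HT}. Efficient algorithms reach this regime by changing the sampling scheme \cite{HIKW,LMSZ}, or by using side information about the factors \cite{YX}; see also \cite{LN}. Under uniform sampling, noiseless rank-one tensors can be completed by solving linear systems \cite{SZ,GL}. This is the closest earlier work. Both \cite{SZ} and \cite{LMSZ} remark that the technique does not extend to higher rank.

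We borrow several ideas. The sign step is the rank-one method of \cite{SZ,GL}, analyzed by an Occam argument \cite{BEHW}. The final step follows Yu and Xi \cite{YX} in using weak side information, and uses a reconstruction formula of Caiafa and Cichocki \cite{CC}. Low-order marginals and nonlinear transformations of labels are known to lower sample complexity in planted constraint satisfaction \cite{FPV} and single-index models \cite{DPLB}. Quadratic relations are used to detect rank-one structure in the FOOBI algorithm \cite{DCC}. Smoothed analysis is due to Spielman and Teng \cite{ST}, and was applied to tensor decomposition in \cite{BCMV}.

\subsection{Contribution}

We give positive answers to three questions.
\begin{itemize}
\item[1.] Can a smoothed tensor of growing multilinear rank $r$ be completed exactly and efficiently from $n\cdot\poly(r,\log n)$ uniformly sampled entries?
\item[2.] Is a maximum entrywise error bound under small arbitrary corruptions available at this sample size?
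\item[3.] Can the $n^{k/2}$ barrier be passed for centered Gaussian CP tensors of growing rank?
\end{itemize}

The first two answers rest on a reduction from rank $r$ to rank one with polynomial loss. It has two main new ingredients. Lemma \ref{lem:root} stably recovers vectors $a_i$, up to individual signs and a common rotation, from an \emph{unknown} linear image of the matrices $a_ia_i^T$. Lemma \ref{lem:core} shows that, for a smoothed core, the two-mode marginals of the squared tensor provide such an image with polynomial condition number.

\section{Preliminaries}

The order $k\ge3$ is fixed, and constants may depend on $k$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the operator norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\circ$ for the entrywise product. The mode-$t$ unfolding of a tensor $H$ is $H_{(t)}$. A \emph{slice average} of $H$ fixes one index and averages over the others. The \emph{$(t,s)$-marginal} is the $n\times n$ matrix obtained by fixing the indices in modes $t,s$ and averaging over the others. A \emph{rank-one sign tensor} is $x^1\otimes\dots\otimes x^k$ with $x^t\in\{\pm1\}^n$.

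Let $\bS$ be the space of symmetric $r\times r$ matrices, of dimension $N=r(r+1)/2$. Let $\Sym^4\subset\bS\otimes\bS$ be the space of fully symmetric $4$-tensors.

A tensor $F$ of multilinear rank $(r,\dots,r)$ has a Tucker representation
\begin{equation}\label{eq:tucker}
F(e)=G(a^1_{e_1},\dots,a^k_{e_k}),\qquad e\in[n]^k.
\end{equation}
The core $G$ is a $k$-linear form on $\R^r$, and $a^t_i$ is row $i$ of the factor $A_t\in\R^{n\times r}$. A CP tensor has the core $G(y^1,\dots,y^k)=\sum_l\prod_t y^t_l$. The representation is \emph{whitened} if $A_t^TA_t=nI$ for all $t$. This can be arranged by changing the core, and it fixes the representation up to an orthogonal map in each mode.

\section{Problem Statement and Model}

Each $e\in[n]^k$ belongs to $\Omega$ independently with probability $p$. On $\Omega$ we observe $M=F+E$. The corruption $E$ is an arbitrary tensor with $\|E\|_{\max}\le\eps$, chosen independently of $\Omega$. The algorithm knows $p$, $r$ and the numerical parameters of the model. We count real arithmetic operations and treat the singular value decomposition as a polynomial-time primitive.

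An algorithm \emph{completes $F$ exactly} if, when $E=0$, it computes from one sample $\Omega$ a sequence $\hat F_j$ with $\|\hat F_j-F\|_{\max}\le2^{-j}$ for all $j\ge1$, using $j\cdot\poly(n)$ operations to reach $\hat F_j$.

\subsection{Smoothed and Gaussian tensors}

Let $0<\sigma\le1$. We consider three models.
\begin{itemize}
\item \emph{Smoothed Tucker.} An adversary picks a core and factors with entries in $[-1,1]$. Independent $N(0,\sigma^2)$ variables are added to all these entries, and $F$ is given by \eqref{eq:tucker}.
\item \emph{Correlated Gaussian CP.} The core is the CP core. All rows are independent, and those of $A_t$ have law $N(0,\Sigma_t)$. Here $\Sigma_t\succeq\sigma^2I$ has unit diagonal, and all its entries are at least $\sigma$ in absolute value. The matrices $\Sigma_t$ are unknown.
\item \emph{Isotropic Gaussian CP.} The core is the CP core, and all factor entries are independent $N(0,1)$.
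\end{itemize}

\subsection{Regular tensors}

Take a whitened representation. For $s\ne t$, define a linear map $\Phi_{ts}:\bS\to\bS$ by
\[
\langle\Phi_{ts}(aa^T),bb^T\rangle=\|G(a\text{ in slot }t,\ b\text{ in slot }s)\|^2 .
\]
By whitening, the $(t,s)$-marginal of $F\circ F$ is
\begin{equation}\label{eq:Q}
Q^{ts}(i,j)=\big\langle\Phi_{ts}\big(a^t_i(a^t_i)^T\big),\,a^s_j(a^s_j)^T\big\rangle .
\end{equation}
For $K\ge\max(r,2)$, we call $F$ \emph{$K$-regular} if the following hold in every mode $t$.

\begin{property}[Incoherence and conditioning]\label{p1}
All rows satisfy $\|a^t_i\|\le K$, and the $r$ singular values of $G_{(t)}$ lie in $[1/K,K]$.
\end{property}
\begin{property}[Spread factors]\label{p2}
$\frac1n\sum_i\langle H,(a_i^t)^{\otimes4}\rangle^2\ge\|H\|^2/K$ for all $H\in\Sym^4$.
\end{property}
\begin{property}[Informative marginals]\label{p3}
$\sum_{s\ne t}\|\Phi_{ts}(X)\|^2\ge\|X\|^2/K$ for all $X\in\bS$.
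\end{property}

\subsection{Comparison of Assumptions with Literature}

Property \ref{p1} is the usual assumption in tensor completion. Property \ref{p2} says that the rows do not all lie near a quartic cone. Property \ref{p3} concerns only the whitened core. None of them asks for a nonzero mean, and all are unchanged if rows are multiplied by arbitrary signs. So the marginals of $F$ itself may vanish, and the side information of \cite{YX} need not be available.

Property \ref{p3} fails for orthogonal CP tensors of rank at least two, as studied in \cite{JO,PS}, because there $\Phi_{ts}(X)$ is the diagonal part of $X$. Isotropic Gaussian CP tensors are nearly orthogonal, so they need a separate argument.

\section{Algorithm}

Methods based on unfolding compare two indices through observed entries that share the other $k-1$ coordinates. Below $n^{k/2}$ samples, most indices take part in no such pair. In contrast, every observation contributes to each marginal $Q^{ts}$. By \eqref{eq:Q} this matrix has rank at most $N$, so it can be estimated from $n\cdot\poly(K,\log n)$ samples. Its rows are linear images of the matrices $a_ia_i^T$. We undo the squaring and obtain $F$ up to a rank-one sign tensor. Each large observed entry then gives an error-free parity equation for the missing signs.

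\subsection{Formal Description}

Let $\xi=K^{-C_0}$ for a large constant $C_0$, and let $J=\lceil10k\log_2n\rceil$.

\medskip\noindent{\bf Step 1: Sample splitting.}
Define $q$ by $1-(1-q)^{J+5}=p$, so that $q\ge p/(J+5)$. The union of $J+5$ independent samples of rate $q$ has the law of $\Omega$. Draw such samples conditionally on their union being $\Omega$, and call them \emph{batches}. For a batch $\Omega'$, let $H^{\Omega'}$ equal $H/q$ on $\Omega'$ and $0$ elsewhere.

\medskip\noindent{\bf Step 2: Quadratic features.}
For each mode $t$, let $Q^t=[Q^{ts}]_{s\ne t}\in\R^{n\times(k-1)n}$. Let $\hat Q$ and $\check Q$ be the corresponding matrices of marginals of $(M\circ M)^{\Omega_1}$ and $(M\circ M)^{\Omega_2}$. Take the matrix of the top $N$ right singular vectors of $\hat Q$. Project each row onto the ball of radius $K^{c_1}/\sqrt n$, for a suitable constant $c_1$, and call the result $\bar V$. Let $\hat v_i\in\R^N$ be row $i$ of $\check Q\bar V/\sqrt n$.

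\medskip\noindent{\bf Step 3: Square roots of the features.}
This is done in each mode. Write $u\odot v=u\otimes v+v\otimes u$. Let $\hat\Pi$ project onto the orthogonal complement of the top $\binom{r+3}4$ eigenvectors of $\frac1n\sum_i(\hat v_i\otimes\hat v_i)(\hat v_i\otimes\hat v_i)^T$. Let $o$ be an index maximizing $\|\hat v_o\|$, and put $\hat h_i=\|\hat\Pi(\hat v_o\odot\hat v_i)\|$. Let $\hat\omega_i$ be a unit vector minimizing $\|\hat\Pi(\hat v_o\odot\omega)\|^2+\|\hat\Pi(\hat v_i\odot\omega)\|^2$. Set
\[
\hat w_i=\begin{cases}2\,(\|\hat v_i\|/\|\hat v_o\|)^{1/2}\,\hat v_o&\text{if }\hat h_i\le\xi^{1/3},\\[2pt]
\big(\hat h_i/\|\hat\Pi(\hat\omega_i\otimes\hat\omega_i)\|\big)^{1/2}\,\hat\omega_i&\text{otherwise.}\end{cases}
\]
With $\hat U,\hat\Lambda$ the top $r$ eigenvectors and eigenvalues of $\frac1n\sum_i\hat w_i\hat w_i^T$, output $\hat a^t_i=\hat\Lambda^{-1/2}\hat U^T\hat w_i$.

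\medskip\noindent{\bf Step 4: Estimating the core.}
Let $\hat\phi(e)=\bigotimes_t\hat a^t_{e_t}(\hat a^t_{e_t})^T\in\bS^{\otimes k}$. Solve
\begin{equation}\label{eq:normal}
\Big(n^{-k}\sum_e\hat\phi(e)\hat\phi(e)^T\Big)\hat P=n^{-k}\sum_e(M\circ M)^{\Omega_3}(e)\,\hat\phi(e).
\end{equation}
View $\hat P$ as the polynomial $\hat P(y^1,\dots,y^k)=\langle\hat P,\bigotimes_ty^t(y^t)^T\rangle$. Let $z$ maximize it over $k$-tuples of standard basis vectors, and set
\[
\hat G_{\alpha_1\dots\alpha_k}=\frac{\partial^k\sqrt{\hat P}}{\partial y^1_{\alpha_1}\cdots\partial y^k_{\alpha_k}}(z),\qquad
\tilde F(e)=\hat G(\hat a^1_{e_1},\dots,\hat a^k_{e_k}).
\]

\medskip\noindent{\bf Step 5: Solving for the signs.}
By Gaussian elimination over $\mathbb F_2$, find signs $\hat x^t_i$ such that
\[
\textstyle\prod_t\hat x^t_{e_t}=\sgn(\tilde F(e)M(e))\quad\text{for all }e\in\Omega_4\text{ with }|\tilde F(e)|\ge\xi^{1/24}.
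\]
Let $W_t\in\R^{n\times r}$ have rows $\hat x^t_i\hat a^t_i$.

\medskip\noindent{\bf Step 6: Refinement.}
The \emph{sketch} $S(H)$ of a tensor $H$ consists of the $k$ matrices
\[
S_t(H)=n^{-(k-1)}H_{(t)}\textstyle\bigotimes_{s\ne t}W_s\in\R^{n\times r^{k-1}}.
\]
Given a sketch $S$, let $T$ be the $r\times\dots\times r$ tensor with $T_{(1)}=W_1^TS_1/n$. Let $\cR(S)$ be the Tucker tensor with core $T$ and factors $S_tT_{(t)}^{+}$, where $+$ denotes the pseudoinverse. Starting from $H_0=0$, iterate
\[
H_{j+1}=\cR\big(S\big(H_j+(M-H_j)^{\Omega'}\big)\big).
\]
Each of the first $J$ iterations uses a fresh batch $\Omega'$, and the estimate is $\hat F=H_J$. For exact completion, continue with the last remaining batch in all later iterations, and put $\hat F_j=H_{J+j}$.

\medskip
Since $k$ is fixed and $r\le n$, each step and each iteration takes $\poly(n)$ operations.

\section{Main Result}

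In each theorem, $C$ is a sufficiently large constant depending only on $k$. We take $n\ge3$ and $0<\delta\le1/2$.

\subsection{Polynomial rank}

\begin{theorem}\label{thm:smooth}
Let $F$ follow the smoothed Tucker model or the correlated Gaussian CP model, and let $\kappa=r\log n/(\sigma\delta)$. Suppose that
\[
pn^k\ge\kappa^Cn\qquad\text{and}\qquad\eps\le\kappa^{-C}.
\]
With probability at least $1-\delta-n^{-2}$, the algorithm returns $\hat F$ with
\[
\|\hat F-F\|_{\max}\le\kappa^C\eps+n^{-k},
\]
and it completes $F$ exactly if $\eps=0$.
\end{theorem}

Thus $n^{1+o(1)}$ entries suffice whenever $r/\sigma=n^{o(1)}$. For each $\gamma>0$, $n^{1+\gamma}$ entries suffice for $r/\sigma$ up to a small power of $n$. Counting parameters shows that order $nr$ entries are necessary in this range. The theorem follows from a statement in which only the sample is random.

\begin{theorem}\label{thm:reg}
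Let $F$ be $K$-regular, $pn^k\ge K^Cn\log^2n$ and $\eps\le K^{-C}$. With probability at least $1-n^{-2}$, the algorithm returns $\hat F$ with $\|\hat F-F\|_{\max}\le K^C\eps+n^{-k}$, and it completes $F$ exactly if $\eps=0$.
\end{theorem}

\subsection{Isotropic factors}

\begin{theorem}\label{thm:iso}
Let $F$ follow the isotropic Gaussian CP model, and suppose that
\[
pn^k\ge n\,(\delta^{-1}\log n)^C\exp\big(C\,(r\min\{r,\log n\})^{1/k}\big).
\]
A variant of the algorithm completes $F$ exactly with probability at least $1-\delta-n^{-1}$. In particular, $n^{1+o(1)}$ entries suffice when $r=o(\log^{k-1}n)$.
\end{theorem}

\subsection{Discussion of Assumptions}

These theorems show that the connectivity threshold of \cite{SY} is not a barrier for smoothed tensors. They do not refute the conjectures of \cite{BM,PS}. The conjecture of \cite{PS} concerns worst-case tensors. The noise in \cite{BM} can reverse the signs of large entries, and that would break Step 5. For the same reason we need $\eps$ to be small, whereas \cite{SY} allows random noise of constant size.

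Our constants $C$ are large and have not been optimized. We do not analyze smoothing restricted to symmetric tensors. We also do not know whether isotropic Gaussian CP tensors of polynomial rank can be completed from $n\cdot\poly(r,\log n)$ entries.

\section{Proof}\label{sec:proof}

We prove Theorem \ref{thm:reg} here from three lemmas, whose proofs are in Section \ref{sec:lemmas}.

We write $x\lesssim y$ if $x\le K^cy$, where $c$ depends only on $k$ and \emph{not} on $C_0$. The notation $x\asymp y$ means both $x\lesssim y$ and $y\lesssim x$, and $O^*(y)$ denotes an object of norm $\lesssim y$. A matrix is \emph{well conditioned} if it has full rank and its singular values are $\asymp1$.

We choose $C_0$ after all the constants $c$. Then each quantity $O^*(\xi^\gamma)$ below, with $\gamma>0$ fixed, is smaller than any fixed negative power of $K$ that we need. We then choose $C$ so that
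\begin{equation}\label{eq:small}
\eps\le\xi,\qquad qn^{k-1}\ge\xi^{-2}\log n,\qquad n\ge\xi^{-2}.
\end{equation}
The last inequality is available because $p\le1$ forces $n^{k-1}\ge K^C$.

We condition on $F$ and $E$. Each batch is analyzed conditionally on the earlier ones, using Lemmas \ref{lem:sample} and \ref{lem:parity} of the appendix. These are applied $O^*(\log n)$ times, so their total failure probability is below $n^{-2}$. We work outside these failure events.

\subsection{Features, square roots and refinement}

\begin{lemma}\label{lem:feat}
Suppose $\|F\|_{\max}\lesssim1$ and $\|Q^t-n\cA\Psi^T\|_{\max}\lesssim\xi$. Here $\cA$ and $\Psi$ are well conditioned with $N'\lesssim1$ columns, and $\cA$ has rows $y_i/\sqrt n$. Then Step 2, run with rank $N'$, returns $\hat v_i=Ly_i+O^*(\xi)$ for all $i$, where $L$ is a well conditioned square matrix.
\end{lemma}

\begin{lemma}\label{lem:root}
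Let $a_1,\dots,a_n$ be the rows of one whitened factor of a $K$-regular tensor. Suppose $\hat v_i=L(a_ia_i^T)+O^*(\xi)$ for all $i$, where $L:\bS\to\R^N$ is unknown and well conditioned. Then there are an orthogonal matrix $O$ and signs $x_i$ such that Step 3 returns $\hat a_i=x_iOa_i+O^*(\xi^{1/12})$ for all $i$. Moreover, $\sum_i\hat a_i\hat a_i^T=nI$.
\end{lemma}

\begin{lemma}\label{lem:refine}
Let $F$ satisfy Property \ref{p1} with parameter $K^{O(1)}$. Suppose that the matrices $W_t$ are independent of the batches of Step 6, that their rows are $O^*(1)$, and that each $W_t^TA_t/n$ is well conditioned. Then $\|H_J-F\|_{\max}\le O^*(\eps)+n^{-k}$. If $\eps=0$, then $\|H_{J+j}-F\|_{\max}\le2^{-j}$ for all $j$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:reg}}

\noindent{\em Factors up to sign.}
Define $\cA_t:\bS\to\R^n$ by $\cA_t(X)=((a^t_i)^TXa^t_i/\sqrt n)_i$. The symmetric tensor of the quartic $(a^TXa)^2$ has norm at least $\|X\|_\op^2\ge\|X\|^2/r$. Properties \ref{p1} and \ref{p2} give
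\[
K^4\|X\|^2\|\cA_t(X)\|^2\ge\frac1n\sum_i\big((a^t_i)^TXa^t_i\big)^4\ge\frac{\|X\|^4}{Kr^2}.
\]
So $\cA_t$ is well conditioned. By Property \ref{p3}, so is the map $\Psi_t(X)=(\cA_s\Phi_{ts}X)_{s\ne t}$. Equation \eqref{eq:Q} says that $Q^t=n\cA_t\Psi_t^T$. Hence Lemmas \ref{lem:feat} and \ref{lem:root} apply in every mode. After absorbing the orthogonal matrices into the representation of $F$,
\[
\hat a^t_i=x^t_ia^t_i+O^*(\xi^{1/12}).
\]

\noindent{\em The core.}
Let $\phi(e)=\bigotimes_ta^t_{e_t}(a^t_{e_t})^T$, so that $\hat\phi(e)=\phi(e)+O^*(\xi^{1/12})$. The polynomial $P=G^2$ corresponds to an element of $\bS^{\otimes k}$ with $\langle P,\phi(e)\rangle=F(e)^2$. It therefore solves
\[
\Big(\bigotimes_t\cA_t^T\cA_t\Big)P=n^{-k}\sum_eF(e)^2\phi(e).
\]
This system is well conditioned. By Lemma \ref{lem:sample}, both its matrix and its right side are within $O^*(\xi^{1/12})$ of those in \eqref{eq:normal}. Thus $\hat P=P+O^*(\xi^{1/12})$.

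Some entry of $G$ has magnitude $\gtrsim1$, so $\hat P(z)\gtrsim1$ and $P(z)\gtrsim1$. Near $z$ we have $\sqrt P=\pm G$ with a fixed sign, and the mixed derivatives of $G$ are its entries. By the chain rule, the derivative in Step 4 is a sum of $O(1)$ terms. Each is a constant times a fixed power of $\hat P(z)$ times at most $k$ derivatives of $\hat P$ at $z$. Therefore $\hat G=\pm G+O^*(\xi^{1/12})$. It follows that some rank-one sign tensor $X$ satisfies
\begin{equation}\label{eq:signs}
\|\tilde F-X\circ F\|_{\max}\lesssim\xi^{1/12}.
\end{equation}

\noindent{\em The signs.}
Let $\mathcal H=\{e:|\tilde F(e)|\ge\xi^{1/24}\}$. By \eqref{eq:signs} and $\eps\le\xi$, we have $\sgn(\tilde F(e)M(e))=X(e)$ for \emph{every} $e\in\mathcal H$. So the system in Step 5 is solvable. By Lemma \ref{lem:parity}, the sign tensor $\hat X$ of any solution differs from $X$ on at most $\xi n^k$ entries of $\mathcal H$. Outside $\mathcal H$, both $F$ and $\tilde F$ are $O^*(\xi^{1/24})$. Hence $F'=\hat X\circ\tilde F$ satisfies
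\[
\|F'-F\|\lesssim\xi^{1/24}n^{k/2}.
\]

\noindent{\em Concluding the proof.}
The columns of $F'_{(t)}$ lie in the range of $W_t$. Every unit vector $u$ in the range of $A_t$ equals $F_{(t)}y$ for some $y$ with $\|y\|\le Kn^{-k/2}$. So $u$ is within $O^*(\xi^{1/24})\le1/2$ of the range of $W_t$. Since $W_t^TW_t=A_t^TA_t=nI$, the singular values of $W_t^TA_t/n$ lie in $[1/2,1]$. The rows of $W_t$ are $O^*(1)$, and Lemma \ref{lem:refine} finishes the proof. \qed

\section{Proving the three estimates}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{lem:feat}}

Put $Q=n\cA\Psi^T$, and let $Q/n=U\Lambda V^T$ be its singular value decomposition of rank $N'$. The diagonal entries of $\Lambda$ are $\asymp1$. The entries of $Q$ are $O^*(1)$ and $V=(Q/n)^TU\Lambda^{-1}$. So the rows of $V$ have norm at most $K^{c_1}/\sqrt n$ for a constant $c_1$, which is the one used in Step 2.

We have $\|M\circ M-F\circ F\|_{\max}\lesssim\xi$. Lemma \ref{lem:sample} then gives $\|\hat Q-Q\|_\op\lesssim n\xi$. By Lemma \ref{lem:facts}(a), the matrix of top singular vectors is within $O^*(\xi)$ of $VO$, for some orthogonal $O$. The rows of $VO$ lie in the ball onto which we project, so $\bar V=VO+O^*(\xi)$ as well. Since $V$ and $\Psi$ have the same range, $L=\bar V^T\Psi$ is well conditioned. Row $i$ of $Q\bar V/\sqrt n$ is $Ly_i$.

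Coordinate $\alpha$ of $\hat v_i$ is a slice average of $H^{\Omega_2}$, where
\[
H(e)=M(e)^2\sum_{s\ne t}\sqrt n\,\bar V((s,e_s),\alpha)=O^*(1).
\]
The same slice average of $H$ is $(Ly_i)_\alpha+O^*(\xi)$. Lemma \ref{lem:sample} gives the claim. \qed

\subsection{Proof of Lemma \ref{lem:root}}

Write $v(a)=L(aa^T)$ and $v_i=v(a_i)$. The vectors $v(a)\otimes v(a)$, for $a\in\R^r$, span $\cW=(L\otimes L)\Sym^4$, which has dimension $\binom{r+3}4$. Let $\Pi$ project onto $\cW^\perp$. By Properties \ref{p1} and \ref{p2}, the matrix $\frac1n\sum_i(v_i\otimes v_i)(v_i\otimes v_i)^T$ has range $\cW$ and nonzero eigenvalues $\asymp1$. Lemma \ref{lem:facts}(a) gives $\hat\Pi=\Pi+O^*(\xi)$.

\medskip\noindent{\em What $\Pi$ measures.}
For $a\ne0$, let $P_a$ project onto $a^\perp$. We claim that
\begin{equation}\label{eq:tangent}
\|\Pi(v(a)\odot LX)\|\asymp\|a\|^2\|P_aXP_a\|\qquad\text{for all }X\in\bS.
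\end{equation}
Since $L$ is well conditioned, the left side is $\asymp\dist(aa^T\odot X,\Sym^4)$. By scaling and rotating, take $a$ to be the first basis vector. The matrix $X-P_aXP_a$ has the form $ac^T+ca^T$, and $aa^T\odot(ac^T+ca^T)\in\Sym^4$. This gives the upper bound. For $\beta,\gamma\ne1$, the entries of $aa^T\odot X$ at $(1,1,\beta,\gamma)$ and $(1,\beta,1,\gamma)$ are $X_{\beta\gamma}$ and $0$. A symmetric tensor has equal entries at these two positions, which gives the lower bound.

\medskip\noindent{\em A linear feature.}
Let $b=a_o$. The average of $\|a_i\|^2$ is $r$, so the choice of $o$ gives $\|b\|\asymp1$. Hence the linear map $w(a)=L(ab^T+ba^T)$ is well conditioned. We show that
\begin{equation}\label{eq:w}
\hat w_i=\pm w(a_i)+O^*(\xi^{1/12}).
\end{equation}
Fix $a=a_i$ and $w=w(a)$. For every real $\lambda$, the tensor square of $v(b+\lambda a)=v(b)+\lambda w+\lambda^2v(a)$ lies in $\cW$. The coefficients of $\lambda$, $\lambda^3$ and $\lambda^2$ give
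\begin{equation}\label{eq:three}
\Pi(v(b)\odot w)=0,\qquad\Pi(v(a)\odot w)=0,\qquad\Pi(w\otimes w)=-\Pi(v(b)\odot v(a)).
\end{equation}
Put $\theta=\|P_ba\|$ and $h=\|\Pi(v(b)\odot v(a))\|$. Then $\hat h_i=h+O^*(\xi)$, and $h\asymp\theta^2$ by \eqref{eq:tangent}.

Suppose first that $\hat h_i\le\xi^{1/3}$. Then $a=\lambda b+O^*(\xi^{1/6})$ with $|\lambda|\lesssim1$. So $w=2\lambda v(b)+O^*(\xi^{1/6})$ and $\|\hat v_i\|/\|\hat v_o\|=\lambda^2+O^*(\xi^{1/6})$. Taking a square root proves \eqref{eq:w} in this case.

Suppose now that $\hat h_i>\xi^{1/3}$, so that $\|a\|\ge\theta\gtrsim\xi^{1/6}$. The linear map
\[
\Gamma(y)=\big(\Pi(v(b)\odot y),\ \Pi(v(a)\odot y)\big)
\]
vanishes at $w$ by \eqref{eq:three}. To bound it from below, let $y=LX$ and $\mu=\|P_bXP_b\|+\|P_aXP_a\|$. By \eqref{eq:tangent}, $\|\Gamma y\|\gtrsim\theta^2\mu$. Write $X=bc^T+cb^T+P_bXP_b$ and multiply by $P_a$ on both sides. This gives
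\[
\|P_ab\|\,\|P_ac\|\le\|(P_ab)(P_ac)^T+(P_ac)(P_ab)^T\|\le\mu .
\]
Since $\|P_ab\|=\theta\|b\|/\|a\|\gtrsim\theta$, we get $\|P_ac\|\lesssim\mu/\theta$. So $X$ is within $O^*(\mu/\theta)$ of a multiple of $ab^T+ba^T$, and
\[
\|\Gamma y\|\gtrsim\theta^3\dist(y,\R w)\gtrsim\xi^{1/2}\dist(y,\R w).
\]
The unit vector $\hat\omega_i$ minimizes the norm of an $O^*(\xi)$ perturbation of $\Gamma$, so $\|\Gamma\hat\omega_i\|\lesssim\xi$. Therefore $\hat\omega_i=\pm\omega+O^*(\xi^{1/2})$, where $\omega=w/\|w\|$. The last identity in \eqref{eq:three} gives
\[
\|\Pi(\omega\otimes\omega)\|=h/\|w\|^2\gtrsim\xi^{1/3}.
\]
Step 3 computes both this quantity and $h$ with relative error $O^*(\xi^{1/6})$. This proves \eqref{eq:w} in the second case.

\medskip\noindent{\em Whitening.}
Let $D$ be the $N\times r$ matrix of the map $w$. By \eqref{eq:w}, $\frac1n\sum_i\hat w_i\hat w_i^T=DD^T+O^*(\xi^{1/12})$. Thus $B=\hat\Lambda^{-1/2}\hat U^T$ is $O^*(1)$, and $(BD)(BD)^T=I+O^*(\xi^{1/12})$. So the square matrix $BD$ is within $O^*(\xi^{1/12})$ of an orthogonal matrix $O$, which proves the first claim. The identity $\sum_i\hat a_i\hat a_i^T=nI$ holds by construction. \qed

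\subsection{Proof of Lemma \ref{lem:refine}}

Put $B_t=W_t^TA_t/n$. For the sketch $S(F)$ we have
\[
T_{(t)}=B_tG_{(t)}\textstyle\bigotimes_{s\ne t}B_s^T,\qquad S_t(F)=A_tB_t^{-1}T_{(t)}.
\]
So $T_{(t)}$ is well conditioned with full row rank, the reconstructed factors are $A_tB_t^{-1}$, and $\cR(S(F))=F$. The pseudoinverse is $O^*(1)$-Lipschitz within distance $K^{-c}$ of $T_{(t)}$, for a constant $c$. After enlarging $c$, it follows that
\begin{equation}\label{eq:lip}
\|\cR(S)-F\|_{\max}\lesssim\|S-S(F)\|_{\max}\qquad\text{whenever }\|S-S(F)\|_{\max}\le K^{-c}.
\end{equation}

\noindent{\em Fresh batches.}
Let $\rho_j=\|H_j-F\|_{\max}$, so that $\rho_0\lesssim1$. The sketch that defines $H_{j+1}$ differs from $S(F)$ by
\begin{equation}\label{eq:err}
S\big((M-H_j)^{\Omega'}-(M-H_j)\big)+S(E).
\end{equation}
Each entry of a sketch is a slice average with weights $O^*(1)$. By Lemma \ref{lem:sample}, the entries of \eqref{eq:err} are $O^*(\xi\rho_j+\eps)$. Induction with \eqref{eq:lip} gives $\rho_{j+1}\le\rho_j/2+O^*(\eps)$ for $j<J$. This proves the first claim.

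\medskip\noindent{\em Reusing one batch.}
Let $\eps=0$. Let $S^j$ be the sketch that defines $H_j$, and put $\eta_j=\max_t\|S^j_t-S_t(F)\|/\sqrt n$. The first phase gives $\eta_J\le n^{-3k}$.

Suppose $\eta_j\le n^{-3k}$. The core of $H_j$ is within $O^*(\eta_j)$ of $T$, and its factors are within $O^*(\sqrt n\eta_j)$ of $A_tB_t^{-1}$. Expanding multilinearly, we get $H_j-F=\sum_tD_t+D'$, where
\[
(D_t)_{(t)}=Z_t\big(\textstyle\bigotimes_{s\ne t}A_s\big)^T,\qquad\|Z_t\|\lesssim\sqrt n\,\eta_j,\qquad\|D'\|\lesssim n^{k/2}\eta_j^2 .
\]
The linear map $Z_t\mapsto S_{t'}(D_t^{\Omega'}-D_t)$ does not depend on $j$. It consists of $r^{2(k-1)}$ blocks of size $n\times n$. Each block comes from a fixed tensor $H$ whose entries are products of entries of the $A_s$ and $W_s$. For $t\ne t'$, the block is $1/n$ times the $(t',t)$-marginal of $H^{\Omega'}-H$. For $t=t'$, it is the diagonal matrix of slice averages of $H^{\Omega'}-H$. By Lemma \ref{lem:sample}, the map has operator norm $O^*(\xi)$.

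For $D'$, use the bounds $\|S_t(H)\|\lesssim n^{-(k-1)/2}\|H\|$ and $\|H^{\Omega'}-H\|\le\|H\|/q$, which hold for all $H$. Since $1/q\le n^{k-1}$, we obtain
\[
\eta_{j+1}\le O^*(\xi\eta_j+n^{k-1}\eta_j^2)\le\eta_j/2 .
\]
Finally, \eqref{eq:lip} gives $\|H_{J+j}-F\|_{\max}\le O^*(\sqrt n\,\eta_{J+j})\le2^{-j}$. \qed

\section{Proof of Theorem \ref{thm:smooth}: smoothed tensors are regular}

\subsection{Conditioning of a smoothed core}

Anti-concentration of $\det\Phi_{12}$ gives only an exponentially small bound on the least singular value. We get a polynomial bound by using two marginals together. If both nearly vanish at $X$, then one random slice of the core must nearly solve a linear equation of large rank.

\begin{lemma}\label{lem:core}
Let $G=G_0+\rho Z$, where $G_0$ is arbitrary and $Z$ has independent standard Gaussian entries. Let $R\ge\max(2,r,1/\rho,1/\delta)$. For a constant $C_1$, the following event has probability at most $\delta$: $\|G\|\le R$, and some unit $X\in\bS$ has $\max(\|\Phi_{12}X\|,\|\Phi_{13}X\|)\le R^{-C_1}$.
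\end{lemma}

\begin{proof}
All events below are intersected with $\{\|G\|\le R\}$. For $u\in\R^r$ and $\nu\in[r]^{k-3}$, let $Y_{u,\nu}$ be the $r\times r$ matrix obtained from $G$ by putting $u$ in slot 1 and the basis vectors indexed by $\nu$ in slots $4,\dots,k$. If $X=\sum_\alpha\lambda_\alpha u_\alpha u_\alpha^T$ is an eigendecomposition, then
\begin{equation}\label{eq:slices}
\Phi_{12}X=\sum_{\alpha,\nu}\lambda_\alpha Y_{u_\alpha,\nu}Y_{u_\alpha,\nu}^T,\qquad
\Phi_{13}X=\sum_{\alpha,\nu}\lambda_\alpha Y_{u_\alpha,\nu}^TY_{u_\alpha,\nu}.
\end{equation}
In particular, both maps have operator norm at most $R^2$. Fix one $\nu$, and write $Y_u=Y_{u,\nu}$.

\medskip\noindent{\em Small rank.}
Suppose $r<120$. Then $\det\Phi_{12}$ is a homogeneous polynomial in $G$ of bounded degree, in boundedly many variables. It is nonzero, because $G=\langle y^1,y^2\rangle\prod_{s\ge3}y^s_1$ gives $\Phi_{12}=I$. By Lemma \ref{lem:facts}(b) and (c), $|\det\Phi_{12}|\ge R^{-O(1)}$ except with probability $\delta$. The least singular value is at least $|\det\Phi_{12}|/R^{2(N-1)}$, which proves this case. From now on $r\ge120$.

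\medskip\noindent{\em No slice has a clustered spectrum.}
Let $m=\lceil r/5\rceil$ and $0<\tau<1/3$. Let $\mathcal B$ be the event that, for some unit $u$, an interval of length $\tau$ contains $m$ eigenvalues of $Y_u^TY_u$.

For a fixed unit $u$, the density of $Y_u$ is at most $R^{r^2}$. By Lemma \ref{lem:facts}(d), the matrices of norm at most $R$ with $m$ squared singular values in an interval of length $3\tau$ have volume at most $R^{O(r^2)}(3\tau)^{\binom m2}$. Indeed, $\binom m2$ factors of the product in that formula are at most $3\tau$, and the others are at most $R^2$.

Take a net of the unit sphere of $\R^r$ with mesh $\tau/(2R^2)$ and size at most $(6R^2/\tau)^r$. Moving $u$ to the net changes each eigenvalue by at most $\tau$. Since $\binom m2\ge r^2/60$ and $r\le r^2/120$,
\[
\bP(\mathcal B)\le R^{O(r^2)}\tau^{r^2/120}\le\delta/2
\]
for $\tau=R^{-c}$ with a large constant $c$. Fix this $\tau$.

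\medskip\noindent{\em One test matrix.}
Fix a unit $X$, and let $\zeta>0$ satisfy $\sqrt r\zeta\le\tau\rho/(8R)$ and $\sqrt r\zeta\le\tau/8$. Order the eigenvalues of $X$ so that $|\lambda_1|\ge r^{-1/2}$, and put $Y=Y_{u_1}$. The matrices in \eqref{eq:slices} are independent. Condition on all of them except $Y$. Then
\[
\Phi_{12}X=\lambda_1(YY^T-A),\qquad\Phi_{13}X=\lambda_1(Y^TY-B)
\]
for fixed symmetric matrices $A,B$, with eigenvalues $\alpha_i,\beta_j$.

Suppose that both left sides have norm at most $\zeta$ and that $\mathcal B$ fails. The eigenvalues of $B$ are then within $\tau/8$ of those of $Y^TY$. So, for each $i$, at most $m-1\le r/5$ indices $j$ have $|\alpha_i-\beta_j|\le\tau/4$. Thus at least $4r^2/5$ pairs have $|\alpha_i-\beta_j|>\tau/4$. This is a condition on $A,B$ alone. If it fails, the event under study has conditional probability zero.

Assume it holds. From $(YY^T)Y=Y(Y^TY)$ we get
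\[
\|AY-YB\|\le2R\sqrt r\,\zeta .
\]
In the eigenbases of $A$ and $B$, the matrix on the left has entries $(\alpha_i-\beta_j)Y_{ij}$, and the $Y_{ij}$ are independent Gaussians of variance $\rho^2$. So at least $4r^2/5$ prescribed entries of $Y$ must have magnitude at most $8R\sqrt r\zeta/\tau$. This has probability at most $(8R\sqrt r\zeta/(\tau\rho))^{4r^2/5}$.

\medskip\noindent{\em All test matrices.}
Take a net of the unit sphere of $\bS$ with mesh $\zeta/(2R^2)$ and size at most $(6R^2/\zeta)^N$. Since $N\le3r^2/5$, the union bound over this net is at most $R^{O(r^2)}\zeta^{r^2/5}$. This is at most $\delta/2$ for $\zeta=R^{-c'}$ with a large constant $c'$. Outside this event and $\mathcal B$, every unit $X$ has $\max(\|\Phi_{12}X\|,\|\Phi_{13}X\|)>\zeta/2$.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:smooth}}

By Theorem \ref{thm:reg}, it suffices to show that $F$ is $\kappa^{O(1)}$-regular with probability $1-\delta$. In this subsection $\lesssim$ hides powers of $\kappa$. Since $p\le1$, we may assume that $n$ exceeds any fixed power of $\kappa$. We give each of the $O(1)$ events below a failure probability that is a small multiple of $\delta$.

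\medskip\noindent{\em Factors.}
By Gaussian tail bounds, all rows of the original factors are $O^*(1)$. In both models, each row has the law of $\sigma g$ plus an independent vector, with $g$ standard Gaussian. Lemma \ref{lem:facts}(b) gives $\E\langle H,a^{\otimes j}\rangle^2\ge\sigma^{2j}\|H\|^2$ for every row $a$ and every symmetric $j$-tensor $H$. We use $j=1$ and $j=4$.

By Chebyshev's inequality, all empirical moments of degree at most eight are within $O^*(n^{-1/2})$ of their means. So the empirical second moment matrices $\hat\Sigma_t$ are well conditioned, and the inequality in Property \ref{p2} holds for the original rows. Whitening multiplies the rows by $\hat\Sigma_t^{-1/2}$. This preserves that inequality and the bound on the rows, up to powers of $\kappa$.

\medskip\noindent{\em Property \ref{p3} in the smoothed Tucker model.}
Condition on the factors. The whitened core is Gaussian, with mean $O^*(1)$ and covariance $\sigma^2\bigotimes_t\hat\Sigma_t$. So its norm is $O^*(1)$ with the required probability. It also has the law of $G_0+\rho Z$, with $\rho\gtrsim1$ and $G_0$ independent of $Z$. Condition on $G_0$ and apply Lemma \ref{lem:core}, with each mode in turn in the role of mode 1.

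\medskip\noindent{\em Property \ref{p3} in the correlated CP model.}
Let $\Theta$ be the entrywise product of the $\hat\Sigma_u$ over $u\ne t,s$. Expanding the definition of $\Phi_{ts}$ gives
\[
\Phi_{ts}(X)=\hat\Sigma_s^{1/2}\big(\Theta\circ(\hat\Sigma_t^{1/2}X\hat\Sigma_t^{1/2})\big)\hat\Sigma_s^{1/2}.
\]
All entries of $\Theta$ have magnitude at least $(\sigma/2)^{k-2}$, so this map is well conditioned.

\medskip\noindent{\em Unfoldings.}
In both models $\|G\|\lesssim1$. For a unit $u$, the matrix $\Phi_{ts}(uu^T)$ is positive semidefinite with trace $\|G_{(t)}^Tu\|^2$. So Property \ref{p3} gives $\|G_{(t)}^Tu\|\gtrsim1$. This establishes Property \ref{p1} and completes the proof. \qed

\section{Proof of Theorem \ref{thm:iso}: isotropic factors}

Here the marginals give only the magnitudes of the factor entries, so $r$ signs per row are missing. We find them one component at a time, on blocks of entries where that component dominates the sum.

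Set $K=\delta^{-1}(\log n)\exp((r\min\{r,\log n\})^{1/k})$, and use the conventions of Section \ref{sec:proof}, including \eqref{eq:small}. Note that $r\lesssim1$. Let $a^t_i$ now denote the original Gaussian rows, and put $b^t_i=a^t_i\circ a^t_i$.

With probability $1-\delta/2$, all rows are $O^*(1)$, and the empirical averages of the $O^*(1)$ fixed functions of a row used below are within $O^*(\xi)$ of their means. This follows from Gaussian tail bounds and Chebyshev's inequality. In particular $\hat\Sigma_t=I+O^*(\xi)$. So whitening is a well conditioned change of basis, and Property \ref{p1} holds with parameter $K^{O(1)}$.

\medskip\noindent{\em Magnitudes.}
Since $k\ge3$, averaging $F\circ F$ over the other modes gives
\[
Q^{ts}(i,j)=\langle b^t_i,b^s_j\rangle+O^*(\xi).
\]
The second moment matrix of $b^t_i$ is $2I+\mathbf 1\mathbf 1^T$. So Lemma \ref{lem:feat}, with $N'=r$, gives $\hat v_i=Lb^1_i+O^*(\xi)$. Centering and whitening these vectors gives
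\[
\hat u_i=O(b^1_i-\mathbf 1)/\sqrt2+O^*(\xi)
\]
for an unknown orthogonal $O$.

We find $O$ by a random contraction of the third moment, as in Jennrich's method \cite{LRA}. The coordinates of $(b^1_i-\mathbf 1)/\sqrt2$ are independent and centered, with third moment $2\sqrt2$. Draw a fresh standard Gaussian $g\in\R^r$. With probability $1-\delta/2$, we have $\|g\|\lesssim1$ and the coordinates of $O^Tg$ are separated by gaps $\gtrsim1$. Then
\[
\frac1n\sum_i\langle\hat u_i,g\rangle\hat u_i\hat u_i^T=2\sqrt2\,O\,\mathrm{diag}(O^Tg)\,O^T+O^*(\xi).
\]
The eigenvectors of this matrix give the columns of $O$ to accuracy $O^*(\xi)$, up to order and sign. The sign of each column is determined by requiring a positive third moment in that direction. After relabeling the components, we have $\hat b^1_i=b^1_i+O^*(\xi)$.

For $s\ne1$ we have $\frac1{2n}\sum_iQ^{1s}(i,j)(\hat b^1_i-\mathbf 1)=b^s_j+O^*(\xi)$. Each coordinate on the left is a slice average, which we estimate from $\Omega_3$ by Lemma \ref{lem:sample}. This gives $\hat b^s_j=b^s_j+O^*(\xi)$ in all modes, with a common labeling.

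\medskip\noindent{\em Blocks with a dominant component.}
Let $\gamma$ be a standard Gaussian, and let $C_2$ be a large constant. Put
\[
R_0=(2r\,\E\gamma^{2k})^{1/k},\qquad h=1+C_2(r\min\{r,\log n\})^{1/k}.
\]
Let $\psi(y)=\min(1,\max(0,y))$. For $l\in[r]$, define the $2$-Lipschitz function
\[
\varphi_l(b)=\psi(b_l-h)\,\psi(R_0+1-\|b_{-l}\|_{\ell_k}),
\]
where $b_{-l}$ omits coordinate $l$. By independence and Markov's inequality,
\[
\E\varphi_l(b^t_i)\ge\tfrac12\bP(\gamma^2\ge h+1)\gtrsim1,
\]
since $h=O(\log K)$. So the sets $I_{t,l}=\{i:\varphi_l(\hat b^t_i)>0\}$ have size $\gtrsim n$.

Write $F(e)=\sum_lf_l(e)$, where $f_l$ is the $l$-th rank-one term. For a fixed $e$, given the magnitudes, the signs of the $f_l(e)$ are independent and uniform. Hoeffding's inequality and Cauchy--Schwarz show that, with probability $1-n^{-2}$, for all $e$ and $l$,
\[
\Big(\sum_{l'\ne l}f_{l'}(e)\Big)^2\le O(\min\{r,\log n\})\sum_{l'\ne l}f_{l'}(e)^2 .
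\]
Let $e\in\prod_tI_{t,l}$. By H\"older's inequality, the last sum is at most $(R_0+2)^k=O(r)$. On the other hand, $f_l(e)^2\ge(h-1)^k$. For large $C_2$ we conclude that $\sgn F(e)=\sgn f_l(e)$ on the whole block.

\medskip\noindent{\em Signs and refinement.}
For each $l$, solve $\prod_t\hat x^{t,l}_{e_t}=\sgn F(e)$ over the entries of $\Omega_4$ in this block. By Lemma \ref{lem:parity}, the solution is wrong on an $O^*(\xi)$ fraction of the block. The normalized correlation of two rank-one sign tensors on a product set is the product of the $k$ correlations of their factors. Hence each $\hat x^{t,l}$ agrees, up to one overall sign, with $\sgn a^t_i(l)$ on all but $O^*(\xi n)$ indices of $I_{t,l}$.

Define $W_t(i,l)=\hat x^{t,l}_i\varphi_l(\hat b^t_i)$, which is zero outside $I_{t,l}$. With $a$ standard Gaussian in $\R^r$,
\[
\frac1n\sum_iW_t(i,l)\,a^t_i(l')=\pm\E\big[\sgn(a_l)\varphi_l(a\circ a)\,a_{l'}\big]+O^*(\xi).
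\]
The expectation is zero for $l'\ne l$ by symmetry. For $l'=l$ it is at least $\E\varphi_l(a\circ a)\gtrsim1$. So Lemma \ref{lem:refine} applies, and Step 6 completes $F$ exactly. The total failure probability is at most $\delta+n^{-1}$. \qed

\appendix
\section{Useful Lemmas}

In the first two lemmas, $\Omega'$ is a batch of rate $q$, and $d=qn^{k-1}\ge\xi^{-2}\log n$.

\begin{lemma}\label{lem:sample}
Let $H$ be a fixed tensor. With probability at least $1-n^{-10}$, every slice average of $H^{\Omega'}-H$ is $O(\xi\|H\|_{\max})$, and every two-mode marginal of $H^{\Omega'}-H$ has operator norm $O(n\xi\|H\|_{\max})$.
\end{lemma}
\begin{proof}
Take $\|H\|_{\max}=1$. A slice average is a sum of independent centered terms bounded by $1/d$, with total variance at most $1/d$. Bernstein's inequality and a union bound give the first claim.

A marginal is a sum of independent centered $n\times n$ matrices $Z_e$, each with a single nonzero entry. They satisfy $\|Z_e\|_\op\le b=n/d$. Both $\sum_e\E Z_eZ_e^T$ and $\sum_e\E Z_e^TZ_e$ have operator norm at most $v=n^2/d$. The matrix Bernstein inequality \cite[Theorem 1.6]{Tr} states that
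\[
\bP\Big(\Big\|\sum_eZ_e\Big\|_\op\ge y\Big)\le2n\exp\Big(-\frac{y^2/2}{v+by/3}\Big).
\]
Take $y$ to be a large constant times $n\xi$.
\end{proof}

\begin{lemma}\label{lem:parity}
Fix $\mathcal H\subset[n]^k$ and a rank-one sign tensor $X$, and let $\xi\le1/(k+1)$. With probability at least $1-e^{-n}$, every rank-one sign tensor that agrees with $X$ on $\mathcal H\cap\Omega'$ differs from $X$ on at most $\xi n^k$ entries of $\mathcal H$.
\end{lemma}
\begin{proof}
A tensor with more disagreements survives with probability at most $e^{-q\xi n^k}\le e^{-n/\xi}$. There are at most $2^{kn}$ rank-one sign tensors.
\end{proof}

\begin{lemma}\label{lem:facts}
Let $g$ be a standard Gaussian vector. The following facts are classical.
\begin{itemize}
\item[(a)] Let $B$ have rank $j$ and least nonzero singular value $s$, and let $\|\hat B-B\|_\op\le\eta\le s/4$. The matrices $V,\hat V$ of the top $j$ right singular vectors satisfy $\|\hat V-VO\|=O(\sqrt j\,\eta/s)$ for some orthogonal $O$ \cite{We}.
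\item[(b)] For a symmetric $j$-tensor $H$ and any vector $y$, $\E\langle H,(y+\rho g)^{\otimes j}\rangle^2\ge j!\,\rho^{2j}\|H\|^2$. The right side is the squared norm of the Hermite component of degree $j$.
\item[(c)] A nonzero polynomial $f$ of degree $j$ satisfies $\bP\big(|f(g)|\le\eta\,(\E f(g)^2)^{1/2}\big)=O(j\eta^{1/j})$ \cite{CW}.
\item[(d)] The image of Lebesgue measure on $\R^{r\times r}$ under the map to ordered singular values has density $c_r\prod_{i<j}|s_i^2-s_j^2|$, where $c_r=2^{-r}\prod_{j=1}^r\mathrm{vol}(S^{j-1})^2\le2^{O(r)}$ \cite{ER}.
\end{itemize}
\end{lemma}

\end{document}
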